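# THE MISS BUDGET, NOT THE SAMPLE SIZE, SETS THE COST OF TRAINING A RELU WITH A MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an optimal neuron has activation margin $\gamma$, a rectified linear unit can be fitted exactly to $n$ points in time $n^{O(1/\gamma^2)}\mathrm{poly}(L)$, where $L$ is the input bit length. For squared loss, we remove $n$ from the base of this bound and determine the constant in its exponent. Let $k\le n$ be the *miss budget*, the largest number of positive labels that the optimal loss could pay to predict as zero. We compute a global minimizer deterministically in time $(C(k+1))^{1/(4\gamma^2)}\mathrm{poly}(L)$ for an absolute constant $C$. The margin is needed only at positively labeled points. Exact training is thus fixed-parameter tractable in $k$ and $1/\gamma$ together, although it is hard in each alone. The constant $1/4$ cannot be lowered, even with $n$ in the base, unless exhaustive search for formula satisfiability can be improved exponentially. A randomized version of the algorithm gives a $(1+\varepsilon)$-approximation in time $(C/\varepsilon)^{1/(4\gamma^2)}\mathrm{poly}(L)$ for every $k$.

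## 1 INTRODUCTION

Fitting one neuron $x\mapsto\sigma(w^\top x+b)$, where $\sigma(t)=\max\{0,t\}$, to points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, is among the smallest nonconvex problems in learning. It is NP-hard (Dey et al., 2020; Goel et al., 2021) and W[1]-hard in $d$ (Froese et al., 2022). The classical algorithm tries all $n^{O(d)}$ activation patterns (Arora et al., 2018). How much of this search is necessary?

Two recent papers shorten it in different ways. Anonymous (2027) changes the exponent: if an optimum has margin $\gamma$, then $(2n)^{\lceil 2/\gamma^2\rceil+1}$ patterns suffice. Myrisiotis (2026) changes the base. Call a zero prediction on a positive label a *miss*. If the allowed squared loss can pay for only $k$ misses, he decides feasibility in time $\min\{(C(k+1))^d,(C(d+1))^k\}\mathrm{poly}(L)$. Each paper also shows that its parameter alone is not enough. The problem is W[1]-hard in $1/\gamma^2$ and W[P]-complete in $k$.

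The exponential part of the first bound still contains $n$, and that of the second still contains $d$. This paper removes both.

### 1.1 Our Results

Inputs lie in the unit ball, $\gamma\in(0,1]$, and the loss is squared unless stated otherwise. An instance is *$\gamma$-separated* if some optimum $(w,b)\neq0$ has $|w^\top x_i+b|\ge\gamma\|(w,b)\|$ for all $i$. This is the promise of Anonymous (2027). It is *positively $\gamma$-separated* if the inequality is required only where $y_i>0$. The miss budget $k\le n$ is defined in Section 2. For labels in $\{0,1\}$ it is the optimal loss rounded down.

**Theorem 1.1** (restated as Theorem 3.6). *A deterministic algorithm, given $\gamma$ but not $k$, finds a global minimizer of every positively $\gamma$-separated instance in time*
$$\min\Big\{\big(C(k+1)\big)^{1/(4\gamma^2)},\ \big(91(k+1)/\gamma^2\big)^{k}\Big\}\,\mathrm{poly}(L).$$

Compared with the main theorem of Anonymous (2027), the promise is weaker, the base falls from $2n$ to $O(k+1)$, and the exponent falls by a factor of eight. The new exponent is the right one under a weak hypothesis on satisfiability.

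**Theorem 1.2** (restated as Theorem 5.3). *Suppose that for some $\varepsilon>0$ and some function $\varphi$, a global minimizer of every $\gamma$-separated instance can be found in time $\varphi(1/\gamma)\,n^{(1/4-\varepsilon)/\gamma^2}\mathrm{poly}(L)$. Then, for some $\varepsilon'>0$, satisfiability of Boolean formulas with $\nu$ variables and size $s$ is decidable in time $2^{(1-\varepsilon')\nu}\mathrm{poly}(s)$.*

When $k$ is large, a relative error can take its place. This answers the open problem of Anonymous (2027, Section 1.5) for squared loss.

**Theorem 1.3** (restated as Theorem 4.1). *On positively $\gamma$-separated instances, a randomized algorithm finds a $(1+\varepsilon)$-approximate minimizer with probability at least $2/3$ in expected time $(C/\varepsilon)^{1/(4\gamma^2)}\mathrm{poly}(L)$.*

### 1.2 Our Techniques

No bound on the number of large-margin patterns can prove Theorem 1.1. Orthonormal inputs have at least $\binom nr$ such patterns whenever $4r+1\le1/\gamma^2$. The search must therefore use the labels.

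We guess a pattern, minimize a convex upper bound on the loss, and sort the points by their residuals. The central step, Lemma 3.3, shows that if the result is not optimal, then some wrongly guessed point is easy to find. Either it belongs to one of two lists of $k+1$ points, or it is a miss whose depth behind the kink, measured in margins, is at least $\sqrt{j/(45(k+1))}$, where $j$ is its rank.

We branch on this point and correct the guess by a perceptron step as long as the depth permits. The total squared length of correct steps is at most $1/\gamma^2$. Points far down the ranking are numerous, but they give long steps. We also postpone wide branching until the current guess is confident at every relevant point. A correction then crosses the whole empty slab, whose width is two margins, and uses about four units of the total. This is the origin of the constant $1/4$.

For the lower bound we build a switch with two equally good states, whose second state costs just over four units of squared norm. Linear equations attached to the switches evaluate a formula at almost no further cost in norm.

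### 1.3 Other Related Work

Naming large-margin labelings by perceptron updates goes back to Novikoff (1963), Ben-David et al. (2002) and Moran et al. (2020). Diakonikolas et al. (2019; 2020b) guess or sample such updates to learn halfspaces agnostically. Steps proportional to a violation come from the relaxation method (Agmon, 1954). Sampling in proportion to the current loss is familiar from clustering (Jaiswal et al., 2014).

The two convex upper bounds we use, and the idea of treating the smallest labels together, are due to Dey et al. (2020), who obtain ratio $n/r$ from $O(n^r)$ convex programs. The miss budget is due to Myrisiotis (2026). Other approximation algorithms for one neuron have additive error (Goel et al., 2021) or assume an input distribution (Diakonikolas et al., 2020a).

Our reduction splits variables into blocks as in Pătraşcu & Williams (2010) and evaluates formulas by span programs (Karchmer & Wigderson, 1993). Placing several minima on each coordinate axis goes back to Auer et al. (1995).

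### 1.4 Discussion

The earlier evidence that the exponent must grow like $1/\gamma^2$ rests on the Exponential Time Hypothesis, of which refutations have been announced (see Gaspers, 2026, Section 2.5). Theorem 1.2 does not use that hypothesis. It concerns arbitrary formulas, for which we know of no $2^{(1-\varepsilon)\nu}\mathrm{poly}(s)$ algorithm. Our lower bounds apply to computing a minimizer, which is the problem the algorithms solve.

The algorithm of Anonymous (2027) also covers other convex losses, whereas ours is for squared loss. Some restriction is necessary. For absolute loss, Proposition 5.4 rules out fixed-parameter tractability in $k$ and $1/\gamma$ unless FPT = W[1].

### 1.5 Open Problems

We do not know whether Theorem 1.3 can be derandomized at the same cost, or whether its constant $1/4$ is optimal. It is also open whether the second bound of Theorem 1.1 can be lowered to $(C/\gamma^2)^k$.

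### 1.6 Paper Organization

Section 2 gives definitions. Sections 3 and 4 present the exact and approximate algorithms, and Section 5 presents the lower bounds. Appendix A lists imported results, Appendix B compares our candidate lists with those of Myrisiotis, and Appendix C contains the proofs.

## 2 PRELIMINARIES

### 2.1 Training and the Miss Budget

The sample is rational and $\|x_i\|\le1$. The margin is supplied as a rational number $R^2=1/\gamma^2\ge1$. The length $L$ counts all input bits. For a neuron $\theta=(w,b)$ put $t_i(\theta)=w^\top x_i+b$. Its *excess loss* is
$$E(\theta)=\sum_{i\in[n]}\Big[(\sigma(t_i(\theta))-y_i)^2-\min\{y_i,0\}^2\Big].$$
Every summand is nonnegative, and $E$ is the squared loss minus a nonnegative constant. Write $B=\min_\theta E(\theta)$.

**Definition 2.1.** For $z\ge0$, let $\operatorname{bud}(z)$ be the largest size of a set of positively labeled indices whose squared labels sum to at most $z$. The *miss budget* is $k=\operatorname{bud}(B)$.

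### 2.2 The Margin and the Heavy Points

In Sections 3 and 4, fix an optimum $\theta^*=(w^*,b^*)$ witnessing positive $\gamma$-separation. Put $t_i^*=t_i(\theta^*)$ and $\tau=\gamma\|\theta^*\|>0$. The *heavy points*, the *heavy misses* and the *depths* are
$$H=\{i:y_i>\tau/2\},\qquad M=\{i\in H:t_i^*<0\},\qquad \mu_i=|t_i^*|/\tau .$$
For $i\in H$ we have
$$1\le\mu_i\le\sqrt2R,\qquad |t_i^*|\le2\mu_iy_i. \tag{1}$$
The set $H$ is one of the at most $n+1$ sets obtained by thresholding the positive labels. The algorithms try all of them, and the correctness proofs follow the right one.

An integer $K\ge1$ is *admissible* if the squared labels of any $K$ distinct heavy points sum to more than $B$. In particular, $k+1$ is admissible. Since $\sum_{i\in M}y_i^2\le B$, admissibility implies $|M|<K$. Let $H_0$ consist of the $K$ heavy points with smallest labels, or all of $H$ if $|H|<K$. For admissible $K$,
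$$y_i^2>B/K\qquad\text{for all }i\in H\setminus H_0. \tag{2}$$

## 3 EXACT TRAINING WITH A SMALL MISS BUDGET

### 3.1 Residuals Locate a Wrong Guess

Let $S\subseteq H$ be a guess for $M$. Define $F_S(\theta)=\sum_i\phi_i(t_i(\theta))$, where
$$\phi_i(t)=\begin{cases}(t-y_i)^2,& i\in H\setminus S,\\ (\max\{t,2y_i,0\}-y_i)^2-\min\{y_i,0\}^2,&\text{otherwise.}\end{cases}$$

**Lemma 3.1** (proved in Appendix C). *Each $\phi_i$ is convex and nonnegative, and $F_S\ge E$. A minimizer $\theta_S$ of $F_S$ can be computed in time $\mathrm{poly}(L)$.*

When $S$ is understood, write $f_i=\phi_i(t_i(\theta_S))$ and $F=\sum_if_i$. If $F\le B$, then $\theta_S$ is optimal. Otherwise the surplus can be charged to the wrongly guessed points.

**Lemma 3.2** (proved in Appendix C). *For every $S\subseteq H$,*
$$F-B\ \le\ \sum_{i\in S\setminus M}y_i^2+\sum_{i\in M\setminus S}y_i\big(6\mu_i\sqrt{f_i}-y_i\big)\ \le\ 9\sum_{i\in S\triangle M}\mu_i^2f_i .$$

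Sort $H\setminus S$ by decreasing $f_i$, and let $\operatorname{rank}(i)\ge1$ be the position of $i$.

**Lemma 3.3** (proved in Appendix C). *Let $K$ be admissible, let $S\subseteq M$, and suppose $F>B$. Then some $i\in M\setminus S$ lies in $H_0$ or has $\operatorname{rank}(i)\le45K\mu_i^2$.*

### 3.2 The Search Tree

Set
$$\lambda=\lceil\tfrac14\log_2K\rceil+6,\qquad\delta=1/\lambda .$$
There is one tree for each candidate $H$ and each multiple $\beta$ of $\delta$ in $[-R,R]$. The number $\beta$ is a guess for $b^*/\tau$, and it is *correct* if $|\beta-b^*/\tau|\le\delta$. A correct guess exists because $|b^*/\tau|\le R$.

A node holds a vector $c\in\mathbb R^d$ and a *cost*. Both are zero at the root. A *move* $(i,s,g)$, with $s\in\{\pm1\}$ and $g>0$, replaces $c$ by $c+sgx_i$ and adds $g^2$ to the cost. Children of cost greater than $R^2$ are discarded. The available moves depend on the scores $z_i=c^\top x_i+\beta$.

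**Uncertain nodes.** Suppose some $i\in H$ has $|z_i|\le1-2\delta$. Take the first such $i$ and a sign $s$ with $sz_i\ge0$. The two moves are $(i,s,\delta)$ and $(i,-s,1-\delta)$.

**Confident nodes.** Otherwise put $S=\{i\in H:z_i<0\}$, and compute and record $\theta_S$. The moves are:

- (a) $(i,+1,2-3\delta)$ for the first $\min\{K,|S|\}$ indices $i$ of $S$;
- (b) $(i,-1,2-3\delta)$ for each $i\in H_0\setminus S$;
- (c) $(i,-1,m_i+1-3\delta)$ for each $i\in H\setminus S$, where $m_i=\max\{1,\lfloor\sqrt{\operatorname{rank}(i)/(45K)}\rfloor\}$.

**Lemma 3.4** (proved in Appendix C). *If $K$ is admissible and $H$ and $\beta$ are correct, the tree records a global minimizer.*

**Lemma 3.5** (proved in Appendix C). *For any $K$, $H$ and $\beta$, the moves at each node satisfy $\sum2^{-\lambda g^2}\le1$. The tree has at most $(\lambda^2R^2+1)2^{\lambda R^2}$ nodes.*

### 3.3 The Algorithm and Its Analysis

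**Algorithm 1.** Start with $\theta=0$. For $K=1,2,3,\dots$:

1. Explore the trees for all candidates $H$ and $\beta$.
2. Replace $\theta$ by the best recorded neuron if that neuron has smaller loss.
3. If $\operatorname{bud}(E(\theta))<K$, return $\theta$.

**Theorem 3.6** (restatement of Theorem 1.1; proved in Appendix C). *On positively $\gamma$-separated instances, Algorithm 1 returns a global minimizer in time $(C(k+1))^{1/(4\gamma^2)}\mathrm{poly}(L)$. A variant takes time $(91(k+1)/\gamma^2)^k\mathrm{poly}(L)$. The constant $C$ and the polynomials are absolute.*

Running the two in parallel gives the minimum in Theorem 1.1.

## 4 APPROXIMATE TRAINING WITH ANY MISS BUDGET

Given a rational $\varepsilon\in(0,1]$, set $K=\lceil1/\varepsilon\rceil$ and define $\lambda$ and $\delta$ as before. This $K$ need not be admissible. We replace the tree by a random walk that starts at $c=0$ and halts when its cost exceeds $R^2$.

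- At an uncertain node, take each of the two moves with probability $2^{-\lambda g^2}$, rounded up to $1-1/(2\lambda)$ for $g=\delta$ and to $1/(2\lambda)$ for $g=1-\delta$.
- At a confident node, record $\theta_S$, and halt if $F=0$. Otherwise draw $i\in[n]$ with probability $f_i/F$, and independently draw an integer $m\ge1$ with probability $2^{-m}$. Halt if $i\notin H$. If $i\in H$, make the move $(i,-\operatorname{sign}(z_i),m+1-3\delta)$.

Run $2^{\lceil\lambda R^2\rceil+1}$ independent walks for each $H$ and $\beta$. Return the best recorded neuron, or zero if none was recorded.

**Theorem 4.1** (restatement of Theorem 1.3; proved in Appendix C). *On positively $\gamma$-separated instances, the output satisfies $E(\theta)\le(1+\varepsilon)B$ with probability at least $2/3$. Its squared loss is then at most $1+\varepsilon$ times the optimum. The expected running time is $(C/\varepsilon)^{1/(4\gamma^2)}\mathrm{poly}(L)$.*

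## 5 LOWER BOUNDS

**The Switch.** Fix an integer $q\ge4$, and put $\eta=1/q$, $a=2+\eta$ and $\xi=1/(2q+1)$. Let $\Gamma$ be the one-dimensional sample consisting of

- the points $(1,0)$ and $(1,2q+2)$;
- $2q^2(q+1)$ copies of $(\xi,1-\eta)$;
- $2q^3$ copies of $(-\xi,1+\eta)$.

**Lemma 5.1** (proved in Appendix C). *The squared loss $G(w,b)$ on $\Gamma$ has minimum $4(q+1)^2$, attained exactly at $(0,1)$ and $(-a,1)$.*

**The Construction.** Let $r\ge1$. Let $\Psi$ be a monotone formula, given as a tree of $T$ nodes with AND and OR gates of arbitrary fan-in, in which every variable occurs. We ask whether $\Psi$ is satisfied by a set of exactly $r$ variables.

Use one basis vector $e_v$ for each variable $v$ and one basis vector $e_j$ for each node $j$. Put $\alpha=1-\eta$, $\kappa=\eta^2/T$ and $\zeta=\eta/(3rT)$. For a neuron, let $w_v$ be $\alpha$ times its weight on $e_v$, and let $u_j$ be $\eta$ times its weight on $e_j$. The sample has two parts.

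*Switches.* For each leaf $j$, labeled by a variable $v$, take two copies of $\Gamma$. Embed each point $(x,y)$ as $(\alpha xe_v,y)$, with one exception: the point $(1,0)$ becomes $(\alpha e_v+\eta e_j,0)$ in the first copy and $(\alpha e_v-\eta e_j,0)$ in the second.

*Equations.* Consider the system
$$\sum_vw_v=-ra,\qquad u_{\rm root}=\kappa,\qquad u_j-\!\!\sum_{j'\text{ child of }j}\!\!u_{j'}=0\quad(j\text{ an OR gate}),$$
$$u_j-u_{j'}=0\quad(j'\text{ a child of an AND gate }j).$$
For each equation $\ell(w,u)=p$ of the system, add the input whose preactivation is $b+\zeta\ell(w,u)$, with label $1+\zeta p$. This label is at least $1-\eta$.

All inputs lie in the unit ball. For fixed $q$ and $r$, the sample has $n=O(T)$ points and length $L=O(T^2\log T)$. Let $\Lambda$ be $8(q+1)^2$ times the number of leaves.

**Lemma 5.2** (proved in Appendix C). *Every neuron has loss at least $\Lambda$. If equality holds, then $\{v:w_v\ne0\}$ has size $r$ and satisfies $\Psi$. Conversely, if a satisfying set of size $r$ exists, then some neuron of loss $\Lambda$ separates the whole sample with margin at least*
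$$(1-\eta)\Big/\sqrt{1+r(2+\eta)^2/(1-\eta)^2+\eta^2}.$$

As $q\to\infty$, this margin tends to $1/\sqrt{4r+1}$.

**Theorem 5.3** (restatement of Theorem 1.2; proved in Appendix C). *Fix an integer $r\ge3$, a margin $\gamma$ with $1/\gamma^2>4r+1$, and numbers $c_1,c_2\ge0$ with $c_1+2c_2<r$. Suppose a global minimizer of every $\gamma$-separated instance can be computed in time $O(n^{c_1}L^{c_2})$. Then satisfiability of AND/OR/NOT formulas with $\nu$ variables and size $s$ is decidable in time $2^{(1-\varepsilon')\nu}\mathrm{poly}(s)$ for some $\varepsilon'>0$. The same conclusion follows from an algorithm with time $\varphi(1/\gamma)n^{(1/4-\varepsilon)/\gamma^2}\mathrm{poly}(L)$, where $\varepsilon>0$.*

Since $k\le n$, the theorem applies equally to bounds with $k+1$ in the base. The last result shows that Theorem 3.6 does not extend to all convex losses.

**Proposition 5.4** (proved in Appendix C). *Consider $\gamma$-separated instances under absolute loss, with all labels at least $1$ and optimum at most a given integer $r$, so that at most $r$ misses are affordable. Unless FPT = W[1], no algorithm finds a global minimizer in time $\varphi(r,1/\gamma^2)\mathrm{poly}(L)$ with $\varphi$ computable.*

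## REFERENCES

S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.

Anonymous. Margin, not dimension, governs the complexity of training a ReLU. Submitted to ICLR, 2027.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

S. S. Dey, G. Wang, and Y. Xie. Approximation algorithms for training one-node ReLU neural networks. *IEEE Transactions on Signal Processing*, 2020.

I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.

I. Diakonikolas, S. Goel, S. Karmalkar, A. R. Klivans, and M. Soltanolkotabi. Approximation schemes for ReLU regression. *COLT*, 2020a.

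I. Diakonikolas, D. M. Kane, and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020b.

R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 1995.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

V. Froese, C. Hertrich, and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 2022.

S. Gaspers. Monotone local search with sample-dependent running times. arXiv:2611.01774, 2026.

S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

R. Jaiswal, A. Kumar, and S. Sen. A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems. *Algorithmica*, 2014.

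M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 1980.

S. Moran, I. Nachum, I. Panasoff, and A. Yehudayoff. On the perceptron's compression. *CiE*, 2020.

D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320, 2026.

A. B. J. Novikoff. On convergence proofs for perceptrons. *Symposium on Mathematical Theory of Automata*, 1963.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

## A RESULTS IMPORTED FROM THE LITERATURE

**Theorem A.1** (Frank & Wolfe, 1956; Kozlov et al., 1980). *A rational convex quadratic function that is bounded below on a nonempty rational polyhedron attains its minimum there. A rational minimizer is computable in time polynomial in the bit length.*

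**Theorem A.2** (Downey & Fellows, 1995). *Deciding whether a graph has $r$ vertices whose closed neighborhoods partition its vertex set (Perfect Code) is W[1]-hard in $r$.*

## B COMPARISON WITH A GLOBAL CANDIDATE LIST

Myrisiotis (2026) uses hashing and leverage scores to compute one list of $O((d+1)k)$ points that contains every miss of every neuron within the allowed loss. A margin does not remove $d$ from that statement. Give the inputs $e_1,\dots,e_d$ the label $1$, and allow loss $1$. For each $i$, the neuron $(-2e_i,1)$ has loss $1$ and margin $1/\sqrt5$, and it misses $e_i$.

Lemma 3.3 asks for less. Its list has $O((k+1)/\gamma^2)$ points, is recomputed at each node, and need contain only one new miss of one optimum.

## C OMITTED PROOFS

**Proof of Lemma 3.1.** For $i\in H\setminus S$, the function $(t-y_i)^2$ is at least $(\sigma(t)-y_i)^2$, with equality for $t\ge0$. For $y_i\le0$, the function $\phi_i$ equals the $i$th summand of $E$. For the remaining indices,
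$$\phi_i(t)=\max\{y_i^2,(\sigma(t)-y_i)^2\}, \tag{3}$$
which equals the $i$th summand of $E$ when $t\le0$ or $t\ge2y_i$. Thus $\phi_i\ge0$ and $F_S\ge E$.

For $i\notin H\setminus S$, the value $\phi_i(t)$ is, up to a constant, the minimum of $(p-y_i)^2$ subject to $p\ge t$ and $p\ge\max\{2y_i,0\}$. Hence $\phi_i$ is convex, and minimizing $F_S$ is a convex quadratic program. Theorem A.1 applies. □

**Proof of Lemma 3.2.** Put $D=M\setminus S$ and $t_i'=t_i(\theta_S)$, and consider
$$Q(\theta)=F_S(\theta)-\sum_{i\in D}(t_i(\theta)-t_i')^2 .$$
For $i\in D$, the difference $(t-y_i)^2-(t-t'_i)^2$ is affine in $t$, so $Q$ is convex. The subtracted sum vanishes to second order at $\theta_S$. Thus $Q$ and $F_S$ have the same directional derivatives there, and these are nonnegative. It follows that $\theta_S$ minimizes $Q$, and
$$F-B\le Q(\theta^*)-E(\theta^*).$$

We bound the right side one index at a time, using the equality cases in the preceding proof. An index with $y_i\le0$ contributes zero. So does an index with $0<y_i\le\tau/2$, because the margin gives $t_i^*<0$ or $t_i^*\ge\tau\ge2y_i$. Heavy indices outside $S\triangle M$ also contribute zero. An index in $S\setminus M$ contributes at most $y_i^2$, by (3).

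For $i\in D$, put $\rho=y_i-t_i'$, so that $|\rho|=\sqrt{f_i}$. By (1), the contribution is
$$(t_i^*-y_i)^2-(t_i^*-t_i')^2-y_i^2=2\rho(y_i+|t_i^*|)-\rho^2-y_i^2\le6\mu_iy_i\sqrt{f_i}-y_i^2 .$$
This proves the first inequality.

For the second, (3) gives $y_i^2\le f_i$ on $S$. On $D$, use $6\mu_iy_i\sqrt{f_i}-y_i^2\le9\mu_i^2f_i$, which is $(y_i-3\mu_i\sqrt{f_i})^2\ge0$. □

**Proof of Lemma 3.3.** Suppose every $i\in D=M\setminus S$ lies outside $H_0$ and has rank greater than $45K\mu_i^2$. All terms of $F$ are nonnegative, so $\operatorname{rank}(i)f_i\le F$. Therefore
$$\mu_i^2f_i\le F/(45K)\qquad(i\in D).$$
Since $S\triangle M=D$ and $|D|<K$, the second bound of Lemma 3.2 gives $F-B\le F/5$. Hence $F\le5B/4$. By (2), every $i\in D$ now satisfies
$$36\mu_i^2f_i\le\frac{4F}{5K}\le\frac BK<y_i^2 .$$
The first bound of Lemma 3.2 then gives $F-B\le0$, a contradiction. □

**Proof of Lemma 3.4.** Put $\bar w=w^*/\tau$, so that $\|\bar w\|\le R$. Call a move $(i,s,g)$ at $c$ *valid* if $s\,x_i^\top(\bar w-c)\ge g$. For a valid move,
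$$\|\bar w-c-sgx_i\|^2\le\|\bar w-c\|^2-2g^2+g^2\|x_i\|^2\le\|\bar w-c\|^2-g^2 .$$
A path of valid moves from the root therefore has cost at most $R^2$ and is never discarded. Every move costs at least $\delta^2$, so some such path ends at a node with no valid move. We show that this node is confident and has $F\le B$.

For $i\in H$, let $s_i^*=\operatorname{sign}(t_i^*)$. Since $\beta$ is correct, $s_i^*(\bar w^\top x_i+\beta)\ge\mu_i-\delta$. Hence
$$s_i^*x_i^\top(\bar w-c)\ge\mu_i-\delta-s_i^*z_i . \tag{4}$$
At an uncertain node, the right side is at least $\delta$ if $s_i^*=s$, and at least $1-\delta$ if $s_i^*=-s$. One of the two moves is therefore valid.

At a confident node, each $i\in S\triangle M$ has $-s_i^*z_i>1-2\delta$. By (4),
$$(i,\,-\operatorname{sign}(z_i),\,m+1-3\delta)\ \text{ is valid whenever } i\in S\triangle M\text{ and }1\le m\le\mu_i. \tag{5}$$

Suppose $S\not\subseteq M$. The moves (a) list either all of $S$ or $K>|M|$ of its elements. They therefore list an element of $S\setminus M$, and its move is valid.

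Suppose instead that $S\subseteq M$ and $F>B$. Lemma 3.3 gives $i\in M\setminus S$ with $i\in H_0$ or $m_i\le\mu_i$. Then a move of type (b) or (c) is valid.

The final node thus records a neuron with $E(\theta_S)\le F\le B$. □

**Proof of Lemma 3.5.** Since $\lambda\ge6$,
$$2^{-\lambda\delta^2}=2^{-1/\lambda}\le1-\frac1{2\lambda},\qquad 2^{-\lambda(1-\delta)^2}\le2^{2-\lambda}\le\frac1{2\lambda}. \tag{6}$$
This handles uncertain nodes.

For every integer $h\ge2$,
$$\lambda(h-3\delta)^2\ge\lambda h^2-6h\ge(\lambda-3)h^2,\qquad\text{and}\qquad2^{4(\lambda-4)}\ge256K. \tag{7}$$
At a confident node, every step has the form $h-3\delta$ with $h\ge2$. A move of type (c) with this step has rank less than $45Kh^2$, and there are at most $2K$ moves of types (a) and (b). So at most $46Kh^2$ moves have this step. Using $h^2\le2^{h^2}$,
$$\sum2^{-\lambda g^2}\le46K\sum_{h\ge2}2^{-(\lambda-4)h^2}\le92K\cdot2^{-4(\lambda-4)}<1 .$$

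By induction on depth, the weights $2^{-\lambda\cdot\mathrm{cost}}$ of the nodes at any one depth sum to at most $1$. Each weight is at least $2^{-\lambda R^2}$, and the depth is at most $R^2/\delta^2=\lambda^2R^2$. The bound on the number of nodes follows. □

**Proof of Theorem 3.6.** Every neuron has $\operatorname{bud}(E(\theta))\ge k$, so the algorithm does not stop while $K\le k$. The value $K=k+1$ is admissible. In that round Lemma 3.4 supplies a global minimizer, which passes the stopping test.

There are at most $n+1$ rounds, each with at most $(n+1)(2\lambda R+1)$ trees. Each vector $c$ is $\delta$ times an integer combination of inputs, with coefficients of total absolute value at most $\lambda^2R^2$. A node therefore takes time $\mathrm{poly}(L)$. Since $2^\lambda\le2^7K^{1/4}$, Lemma 3.5 bounds the total time by
$$R^3\,2^{7R^2}(k+1)^{R^2/4}\,\mathrm{poly}(L)\le(C(k+1))^{R^2/4}\,\mathrm{poly}(L).$$

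For the variant, keep the outer loop and the guess of $H$, but search directly over sets, starting from $S=\emptyset$. Each node records $\theta_S$. If $|S|<K-1$, the node has a child $S\cup\{i\}$ for each $i\in H\setminus S$ that lies in $H_0$ or has rank at most $90KR^2$. There are at most $91KR^2$ children per node, and so at most $2(91KR^2)^{K-1}$ nodes.

Let $K=k+1$ and let $H$ be correct. By Lemma 3.3, inequality (1) and $|M|\le K-1$, every node with $S\subseteq M$ and $F>B$ has a child contained in $M$. Following such children leads to a node with $F\le B$. □

**Proof of Theorem 4.1.** Fix the correct $H$ and $\beta$. Validity, the bound $R^2$ on the cost of valid paths, and statements (4) and (5) did not use admissibility. Call a node *successful* if it is confident and $F\le(1+\varepsilon)B$. We claim that every other node satisfies
$$\sum_{\text{valid moves}}\Pr[\text{move}]\;2^{\lambda g^2}\ge1. \tag{8}$$
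At an uncertain node this follows from (6), since one move is valid.

At an unsuccessful confident node, $F>0$ and $F-B\ge\varepsilon F/2$. Lemma 3.2 gives
$$\sum_{i\in S\triangle M}\mu_i^2f_i/F\ge\varepsilon/18 .$$
For $i\in S\triangle M$, take $m=\lfloor\mu_i\rfloor$ and $h=m+1$. The corresponding move is valid by (5). Using (7) and $2^{h^2-h}\ge h^2\ge\mu_i^2$,
$$2^{-m}2^{\lambda(h-3\delta)^2}\ge2^{h^2-h}\,2^{(\lambda-4)h^2}\ge256K\mu_i^2 .$$
The sum in (8) is therefore at least $256K\varepsilon/18>1$.

Consider a node of cost $z$ reached by valid moves. We show that the walk from this node visits a successful node with probability at least $2^{-\lambda(R^2-z)}$. Valid paths have bounded length, so we may use induction on the length of the longest valid continuation. At a successful node the bound holds because $z\le R^2$. At any other node, the induction hypothesis and (8) give probability at least
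$$\sum_{\text{valid moves}}\Pr[\text{move}]\,2^{-\lambda(R^2-z-g^2)}\ge2^{-\lambda(R^2-z)} .$$

One walk from the root thus succeeds with probability at least $2^{-\lambda R^2}$, and all walks fail with probability at most $e^{-2}<1/3$. A successful node records a neuron with $E\le(1+\varepsilon)B$. Adding back the nonnegative constant removed from the loss preserves this ratio.

Each walk has at most $\lambda^2R^2+1$ steps. Each step takes expected polynomial time, by rejection sampling. The time bound follows from $2^\lambda\le2^7(2/\varepsilon)^{1/4}$. □

**Proof of Lemma 5.1.** Put $t=w+b$. The two points with input $1$ contribute
$$2(q+1)^2+2(\sigma(t)-q-1)^2 .$$
If the copies at $\xi$ have negative preactivation, they contribute $2(q+1)(q-1)^2$. If the copies at $-\xi$ have negative preactivation, they contribute $2q(q+1)^2$. Both numbers exceed $2(q+1)^2$ for $q\ge4$, so in either case $G>4(q+1)^2$.

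Now suppose both preactivations are nonnegative. Put $\rho=t+1+\eta$ and $A=q^2(2q+1)$. There are $A(1\pm\xi)$ copies at $\pm\xi$. Since $\xi a=\eta$, their residual is $\pm\xi\rho+(1\mp\xi)(b-1)$. The cross terms cancel in the sum of squares, and
$$G=2(q+1)^2+2\left[(\sigma(t)-q-1)^2+\frac{(qt+q+1)^2}{2q+1}\right]+2A(1-\xi^2)(b-1)^2 .$$
The bracket equals
$$(q+1)^2+\frac{(qt+q+1)^2}{2q+1}\quad(t\le0),\qquad\quad(q+1)^2+\frac{(q+1)^2(t-1)^2}{2q+1}\quad(t\ge0).$$
Hence $G\ge4(q+1)^2$, with equality exactly when $b=1$ and $t\in\{1,-1-\eta\}$. These are the two stated neurons. Their preactivations at $\pm\xi$ are $1$ and $1\mp\eta$ respectively, so both do fall under this case. □

**Proof of Lemma 5.2.** Let $j$ be a leaf labeled $v$, and put $t=w_v+b$. Its two switches contribute
$$2G(w_v,b)+\big[\sigma(t+u_j)^2+\sigma(t-u_j)^2-2\sigma(t)^2\big].$$
The bracket is nonnegative because $\sigma^2$ is convex. At $t=1$ it vanishes only for $u_j=0$. At $t=-1-\eta$ it vanishes whenever $|u_j|\le1$. By Lemma 5.1, the total loss is at least $\Lambda$.

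Suppose equality holds. Then $b=1$, each $w_v$ lies in $\{0,-a\}$, and every bracket vanishes. Each equation point has zero loss and a positive label, so every equation holds. The set $U=\{v:w_v\ne0\}$ therefore has size $r$.

Evaluate $\Psi$ at $U$. Every false leaf has $t=1$, and hence $u_j=0$. The gate equations show inductively that every false node has $u_j=0$. Since $u_{\rm root}\ne0$, the root is true.

Conversely, let $U$ be a satisfying set of size $r$. Take $b=1$, $w_v=-a$ on $U$, and $w_v=0$ elsewhere. Assign $\kappa$ to the root. Pass this value from an AND gate to all its children, and from an OR gate to one true child. Assign zero to all other nodes. Only true nodes receive $\kappa$, so all equations hold and all brackets vanish. The loss is $\Lambda$.

Every preactivation of this neuron has absolute value at least $1-\eta$. Its squared norm is at most
$$1+ra^2/\alpha^2+T\kappa^2/\eta^2\le1+ra^2/\alpha^2+\eta^2 .$$
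This gives the stated margin. □

**Proof of Theorem 5.3.** Fix $q$ so large that the margin in Lemma 5.2 is at least $\gamma$. Given a formula, push its negations to the leaves. Add fewer than $r$ dummy variables so that $r$ divides $\nu$, and split the variables into $r$ equal blocks.

Introduce one new variable for each assignment to each block. Replace every literal by the OR of the assignments to its block that make it true. Conjoin the result with $r$ further ORs, one over all assignments to each block. The resulting monotone formula $\Psi$ has $T\le2^{\nu/r}\mathrm{poly}(s)$ nodes. A satisfying set of size $r$ must contain exactly one assignment per block. Such a set therefore exists exactly when the original formula is satisfiable.

Build the sample and run the assumed algorithm, stopping it at its time bound. Accept if it outputs a neuron for which $\{v:w_v\neq0\}$ has size $r$ and satisfies $\Psi$. An unsatisfiable formula is never accepted. For a satisfiable formula, Lemma 5.2 shows that the instance is $\gamma$-separated and that every minimizer passes the test. The total time is
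$$T^{\max\{2,\,c_1+2c_2\}}\,\mathrm{polylog}(T)\le2^{(1-\varepsilon')\nu}\mathrm{poly}(s),$$
because $\max\{2,c_1+2c_2\}<r$.

For the last claim we may assume $\varepsilon<1/4$. Let $c_2$ be the degree of the polynomial in $L$, and take $1/\gamma^2=4r+2$ and $c_1=(1/4-\varepsilon)(4r+2)$. For a sufficiently large fixed $r$ we have $c_1+2c_2<r$, and $\varphi(1/\gamma)$ is a constant. □

**Proof of Proposition 5.4.** Take an instance of Perfect Code, and make $r$ copies of its family of closed neighborhoods. For each copy, add a new *marker* element to all its sets. The resulting family of $N$ sets has an exact cover if and only if the graph has a perfect code of size $r$.

For each set $v$, include the point $(e_v,1)$. For each element $j$, include $N$ copies of
$$\Big(-\tfrac1N\sum_{v\ni j}e_v,\ 1+\tfrac2N\Big).$$
If this makes $n_0$ points, add $n_0+r+1$ copies of $(0,1)$.

First let $b=1$, and put $W_j=\sum_{v\ni j}w_v$. The point $e_v$ costs at least $\min\{|w_v|,1\}$. The points of element $j$ together cost at least $\min\{|W_j+2|,2\}$.

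Consider one copy of the family together with its marker $j$. If all its weights satisfy $|w_v|<1$, its cost is at least $|W_j|+\min\{|W_j+2|,2\}\ge2$. Otherwise its cost is at least $1$, with equality only if one weight is $-2$ and the rest are zero. Thus the total loss is at least $r$. Equality also forces $W_j=-2$ for every element, so the nonzero weights then form an exact cover.

If $b<0$, the copies of $(0,1)$ alone cost more than $r$. If $b\ge0$ and $b\ne1$, moving $b$ to $1$ saves $(n_0+r+1)|b-1|$ on those copies and loses at most $n_0|b-1|$ elsewhere. So $b\neq1$ always gives loss greater than $r$.

Given an exact cover, take $b=1$, weight $-2$ on its sets, and weight zero elsewhere. This neuron has loss $r$, so it is optimal, and it has margin $1/\sqrt{4r+1}$. Run the assumed algorithm with this margin, stop it at its time bound, and test whether the nonzero weights form an exact cover. This decides Perfect Code in fixed-parameter time, and Theorem A.2 gives FPT = W[1]. □
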